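\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Direct Proof of Pointwise Error Bounds for Proper Orthogonal Decomposition with Difference Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locke and Singler [arXiv:2106.10224] proved pointwise in time error bounds for the proper orthogonal decomposition (POD) computed from the first snapshot, with weight $1$, and the difference quotients, with weight $\Delta t$. Their proof combines exact POD error formulas with a discrete Sobolev inequality. We give a proof that needs neither. On a time interval $[0,T]$, each snapshot is the image under the POD operator of a vector of squared norm at most $1+T$, and the bounds can be read off from the singular value decomposition. The constant improves from $2\max\{1,T\}$ to the sharp value $1+T$. For the orthogonal projection in the norm of the POD space, the first neglected eigenvalue replaces the sum of all neglected eigenvalues. The same argument, applied to a geometric sequence, gives their error bounds for the backward Euler reduced order model of the heat equation without energy estimates.
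\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a small basis from snapshots of the solution of an evolution equation. A Galerkin method in this basis then gives a reduced order model (ROM). By construction, POD controls a weighted sum of projection errors over the data. The analysis of a ROM often calls for more, namely control of the error at each individual time.

Difference quotients (DQs) of the snapshots were added to the POD data by Kunisch and Volkwein \cite{KV}, and Iliescu and Wang \cite{IW} studied their effect on convergence rates. Koc et al.\ \cite{Koc} proved that pointwise bounds hold when all snapshots and all DQs are used, and that they can fail without DQs. Locke and Singler \cite{LS} then showed that the first snapshot and the DQs are enough. Let $\lambda_i$ and $\varphi_i$, $1\le i\le s$, be the positive eigenvalues and the modes of this POD for snapshots $u^1,\ldots,u^N$ on $[0,T]$. Their main approximation theorem \cite[Theorem 3.4]{LS} states that
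\begin{equation}\label{eq:intro}
\max_{1\le j\le N}\|u^j-\pi_ru^j\|_Y^2\le 2\max\{1,T\}\sum_{i=r+1}^s\lambda_i\|\varphi_i-\pi_r\varphi_i\|_Y^2 .
\end{equation}
Here $Y$ is a Hilbert space containing the snapshots, and $\pi_r$ is either the POD projection or a bounded linear projection of $Y$ onto the span of the first $r$ modes.

The proof in \cite{LS} has two parts. An exact error formula, taken from \cite[Lemma 2.2]{Koc} or \cite{LS20}, identifies the sum in \eqref{eq:intro} with a weighted sum of errors of the POD data. A discrete Sobolev inequality in time then bounds the left side by that weighted sum. Three energy estimates lead from there to the ROM error bounds for the heat equation. The later pointwise bounds for this kind of POD that we know of also rest on an error formula and a discrete Sobolev inequality; see \cite[Lemmas 1 and 2]{GJN} and \cite[Section 2.3]{JS}.

This suggests a question: \textit{Can the pointwise bounds be obtained directly from the singular value decomposition that defines the modes?} We show that they can. The POD operator maps the step vector $[1,\ldots,1,0,\ldots,0]^T$ to a snapshot, so expanding this vector in singular vectors and applying the Cauchy--Schwarz inequality proves \eqref{eq:intro}. The argument gives the sharp constant $1+T$ and works in any normed space $Y$. Replacing the step vector by a geometric sequence gives the ROM error bounds of \cite{LS} as well. The only theorems needed for these bounds are the singular value decomposition and the diagonalization of a symmetric matrix.

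The ingredients have precedents. The telescoping sum behind the step vector is also the starting point of the discrete Sobolev inequalities in \cite{Koc,LS}. Lemma~\ref{lem:range} below is an elementary estimate on the range of the POD operator, and we do not claim it as new. For Hilbert norms it follows from the Hilbert--Schmidt identities of Locke and Singler \cite[Lemma 4.2]{LS20}, who also give projection error bounds under range conditions \cite[Section 6]{LS20}. Hannukainen and Toresen \cite[Lemma 3.2]{HT} bound a POD error for a parametric elliptic problem using the first neglected singular value times the norm of a coefficient vector. The Ritz splitting of the error is due to Wheeler \cite{Wheeler}, and eigenfunction expansions of time stepping schemes are classical \cite{Thomee}. Our contribution is the observation that, for the POD of \cite{LS}, one such range estimate with explicit coefficient vectors replaces the error formulas, the Sobolev inequality, and the energy estimates.

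Section~\ref{sec:POD} recalls the POD construction. Section~\ref{sec:pointwise} contains the proof of the main theorem, and Section~\ref{sec:ROM} treats the ROM error bounds and their optimality. Numbered results of \cite{LS} refer to the arXiv version of June 2021.

\section{Proper Orthogonal Decomposition}\label{sec:POD}

Let $X$ be a Hilbert space over $\mathbb K=\mathbb R$ or $\mathbb C$, called the POD space. Fix $T>0$ and $N\ge2$, and set $\Delta t=T/(N-1)$ and $t_j=(j-1)\Delta t$. The snapshots are $U=\{u^j\}_{j=1}^N\subset X$, and their DQs are $\partial u^n=(u^{n+1}-u^n)/\Delta t$.

Let $S$ be $\mathbb K^N$ with the weights $1,\Delta t,\ldots,\Delta t$. The inner product of $S$ and the POD operator $K:S\to X$ of \cite{LS} are
\begin{equation}\label{eq:K}
(g,h)_S=g^1\overline{h^1}+\sum_{n=1}^{N-1}\Delta t\,g^{n+1}\overline{h^{n+1}},
\qquad
Kg=g^1u^1+\sum_{n=1}^{N-1}\Delta t\,g^{n+1}\,\partial u^n .
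\end{equation}
The POD eigenvalues $\lambda_1\ge\cdots\ge\lambda_s>0$ and the POD modes $\varphi_1,\ldots,\varphi_s$ are defined by the singular value decomposition
\begin{equation}\label{eq:SVD}
Kg=\sum_{i=1}^s\lambda_i^{1/2}\,(g,f_i)_S\,\varphi_i ,
\end{equation}
where $\{f_i\}$ is orthonormal in $S$ and $\{\varphi_i\}$ is orthonormal in $X$. In \cite{LS} these objects are denoted by $K_1$ and $\lambda_i^{DQ1}$. Each mode $\varphi_i=\lambda_i^{-1/2}Kf_i$ lies in $\operatorname{span}U$, and hence in every vector space that contains the snapshots.

Let $X_r=\operatorname{span}\{\varphi_1,\ldots,\varphi_r\}$, and let $\Pi_r^X$ be the orthogonal projection of $X$ onto $X_r$. We take $1\le r\le s$, put $\lambda_{s+1}=0$, and write $\sum_{i>r}$ for $\sum_{i=r+1}^s$. If the basis is extended beyond $s$ modes, the error bounds below and their proofs remain valid, with these sums empty.

\section{Pointwise Error Bounds}\label{sec:pointwise}

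We begin with the estimate on which all of the error bounds rest.

\begin{lemma}\label{lem:range}
Let $p$ be a seminorm on $\operatorname{span}U$ that vanishes on $X_r$. Then for every $g\in S$,
\[
p(Kg)^2\le\|g\|_S^2\sum_{i>r}\lambda_i\,p(\varphi_i)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:SVD} and the triangle inequality, $p(Kg)\le\sum_{i>r}|(g,f_i)_S|\,\lambda_i^{1/2}p(\varphi_i)$. Apply the Cauchy--Schwarz inequality and use $\sum_i|(g,f_i)_S|^2\le\|g\|_S^2$.
\end{proof}

Since $1+t_j\le1+T\le2\max\{1,T\}$, the next theorem contains all three statements of \cite[Theorem 3.4]{LS}.

\begin{theorem}\label{thm:main}
For $1\le j\le N$,
\begin{equation}\label{eq:main1}
\|u^j-\Pi_r^Xu^j\|_X^2\le(1+t_j)\,\lambda_{r+1}\le(1+t_j)\sum_{i>r}\lambda_i .
\end{equation}
For every normed space $Y$ containing $U$,
\begin{equation}\label{eq:main2}
\|u^j-\Pi_r^Xu^j\|_Y^2\le(1+t_j)\sum_{i>r}\lambda_i\|\varphi_i\|_Y^2 ,
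\end{equation}
and for every linear projection $\pi_r$ of $Y$ onto $X_r$,
\begin{equation}\label{eq:main3}
\|u^j-\pi_ru^j\|_Y^2\le(1+t_j)\sum_{i>r}\lambda_i\|\varphi_i-\pi_r\varphi_i\|_Y^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $g_j\in S$ have its first $j$ entries equal to $1$ and the others equal to $0$. By \eqref{eq:K},
\begin{equation}\label{eq:step}
Kg_j=u^j,\qquad\|g_j\|_S^2=1+t_j .
\end{equation}
Lemma~\ref{lem:range} with $p(x)=\|x-\Pi_r^Xx\|_Y$ gives \eqref{eq:main2}, and with $p(x)=\|x-\pi_rx\|_Y$ it gives \eqref{eq:main3}. In $X$ the modes are orthonormal, so by \eqref{eq:SVD} the left side of \eqref{eq:main1} equals $\sum_{i>r}\lambda_i|(g_j,f_i)_S|^2\le\lambda_{r+1}\|g_j\|_S^2$.
\end{proof}

Summing over the snapshots recovers \cite[Corollary 3.5]{LS}, where the constant is $4\max\{T,T^2\}$.

\begin{corollary}\label{cor:sum}
Let $E_j$ be the left side of one of \eqref{eq:main1}--\eqref{eq:main3}, and let $(1+t_j)\Lambda$ be the corresponding right side. Then $\sum_{j=1}^N\Delta t\,E_j\le(2T+T^2)\Lambda$.
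\end{corollary}

\begin{proof}
We have $\sum_{j=1}^N\Delta t\,(1+t_j)=N\Delta t\,(1+T/2)$ and $N\Delta t\le2T$.
\end{proof}

\begin{remark}
The constant $1+T$ is sharp whenever $r<\min\{N,\dim X\}$. Take $s=r+1$, any $\lambda_1>\cdots>\lambda_s>0$, and orthonormal families $\{\varphi_i\}$ and $\{f_i\}$ with $f_s=(1+T)^{-1/2}g_N$. Define $K$ by \eqref{eq:SVD} and set $u^j=Kg_j$. The vectors $g_j$ form a basis of $S$, so \eqref{eq:step} shows that $K$ is the POD operator of these snapshots. Since $u^N=((1+T)\lambda_s)^{1/2}\varphi_s$, equality holds in \eqref{eq:main1}--\eqref{eq:main3} for $j=N$.
\end{remark}

\section{Reduced Order Modeling}\label{sec:ROM}

We now turn to the heat equation, in the setting of \cite[Section 4]{LS}. All spaces are real, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and $V^h\subset H_0^1(\Omega)$ is a finite element space. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and we give $H_0^1(\Omega)$ the norm $\|\nabla\cdot\|$. For a diffusion coefficient $\nu>0$ and forcing terms $F^n$, the snapshots $u^n\in V^h$ solve the backward Euler scheme
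\begin{equation}\label{eq:FOM}
(\partial u^n,v)+\nu(\nabla u^{n+1},\nabla v)=(F^{n+1},v)\qquad\forall v\in V^h,\quad 1\le n\le N-1 .
\end{equation}
The POD of Section~\ref{sec:POD} is computed from these snapshots, with $X=L^2(\Omega)$ or $X=H_0^1(\Omega)$. The ROM solution $u_r^n\in X_r$ starts from any $u_r^1\in X_r$ and satisfies
\begin{equation}\label{eq:ROM}
(\partial u_r^n,v)+\nu(\nabla u_r^{n+1},\nabla v)=(F^{n+1},v)\qquad\forall v\in X_r,\quad 1\le n\le N-1 .
\end{equation}

Let $R_r:V^h\to X_r$ be the Ritz projection, defined by $(\nabla(x-R_rx),\nabla v)=0$ for all $v\in X_r$. Write the error as
\[
e^n=u^n-u_r^n=\eta^n-\theta^n,\qquad\eta^n=u^n-R_ru^n,\qquad\theta^n=u_r^n-R_ru^n .
\]
Subtracting \eqref{eq:ROM} from \eqref{eq:FOM} gives
\begin{equation}\label{eq:error}
(\partial\theta^n,v)+\nu(\nabla\theta^{n+1},\nabla v)=(\partial\eta^n,v)\qquad\forall v\in X_r .
\end{equation}
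The bounds are expressed through the two sums
\[
A=\sum_{i>r}\lambda_i\|\varphi_i-R_r\varphi_i\|^2,\qquad
D=\sum_{i>r}\lambda_i\|\nabla(\varphi_i-R_r\varphi_i)\|^2 .
\]

\subsection{Error Bounds for Both POD Spaces}

For $X=L^2(\Omega)$, the following theorem gives \cite[Theorems 4.2--4.4]{LS} with explicit constants. For $X=H_0^1(\Omega)$ we have $R_r\varphi_i=0$ when $i>r$. Thus $A=\sum_{i>r}\lambda_i\|\varphi_i\|^2$ and $D=\sum_{i>r}\lambda_i$, and the theorem gives \cite[Theorem 4.5]{LS}.

\begin{theorem}\label{thm:ROM}
For either POD space and any $u_r^1\in X_r$, the error between the solutions of \eqref{eq:FOM} and \eqref{eq:ROM} satisfies
\begin{align}
\max_k\|e^k\|^2&\le3\Big((1+2T)A+\|\theta^1\|^2\Big),\label{eq:rom1}\\
\max_k\|\nabla e^k\|^2&\le3\Big(\tfrac1{2\nu}A+(1+T)D+\|\nabla\theta^1\|^2\Big),\label{eq:rom2}\\
\|e^N\|^2+\nu\Delta t\sum_{k=2}^N\|\nabla e^k\|^2&\le3\Big((1+\tfrac52T)A+\nu T(1+T)D+\tfrac32\|\theta^1\|^2\Big).\label{eq:rom3}
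\end{align}
\end{theorem}

\begin{proof}
Choose an $L^2$-orthonormal basis $\psi_1,\ldots,\psi_r$ of $X_r$ that diagonalizes the stiffness matrix. Then there are $\mu_m>0$ with $(\nabla v,\nabla\psi_m)=\mu_m(v,\psi_m)$ for $v\in X_r$, and so $\|\nabla v\|^2=\sum_m\mu_m(v,\psi_m)^2$. The numbers $q_m=(1+\nu\mu_m\Delta t)^{-1}$ lie in $(0,1)$ and satisfy
\begin{equation}\label{eq:geom}
\Delta t\sum_{\ell\ge1}q_m^{2\ell}=\frac{\Delta t}{(1+\nu\mu_m\Delta t)^2-1}\le\frac1{2\nu\mu_m}.
\end{equation}
With $v=\psi_m$, equation \eqref{eq:error} reads $(\theta^{n+1},\psi_m)=q_m(\theta^n+\Delta t\,\partial\eta^n,\psi_m)$. Solving this recurrence gives $\theta^k=y^k+z^k$, where $y^k,z^k\in X_r$ have the coordinates
\[
(y^k,\psi_m)=q_m^{k-1}(\theta^1,\psi_m),\qquad
(z^k,\psi_m)=\sum_{n=1}^{k-1}\Delta t\,q_m^{k-n}(\partial\eta^n,\psi_m).
\]
By \eqref{eq:K}, the last sum equals $((I-R_r)Kh,\psi_m)$ for the vector $h=[0,q_m^{k-1},\ldots,q_m,0,\ldots,0]^T$. From $q_m<1$ and \eqref{eq:geom} we get $\|h\|_S^2\le\min\{T,(2\nu\mu_m)^{-1}\}$. Lemma~\ref{lem:range} with $p(x)=|(x-R_rx,\psi_m)|$ therefore yields
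\[
(z^k,\psi_m)^2\le\min\Big\{T,\frac1{2\nu\mu_m}\Big\}\sum_{i>r}\lambda_i\,(\varphi_i-R_r\varphi_i,\psi_m)^2 .
\]
Sum over $m$, first with weights $1$ and then with weights $\mu_m$. Bessel's inequality gives
\[
\|z^k\|^2\le TA,\qquad\|\nabla z^k\|^2\le\frac A{2\nu}.
\]
The formula for $y^k$, together with $q_m<1$ and \eqref{eq:geom}, gives
\[
\|y^k\|\le\|\theta^1\|,\qquad\|\nabla y^k\|\le\|\nabla\theta^1\|,\qquad\nu\Delta t\sum_{k=2}^N\|\nabla y^k\|^2\le\tfrac12\|\theta^1\|^2 .
\]
Finally, \eqref{eq:main3} with $\pi_r=R_r$ and $Y=V^h$, in each of the two norms, gives
\[
\|\eta^k\|^2\le(1+T)A,\qquad\|\nabla\eta^k\|^2\le(1+T)D .
\]
Since $e^k=\eta^k-y^k-z^k$, the three claims follow from $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $(N-1)\Delta t=T$.
\end{proof}

\subsection{Optimality}

Lemma~\ref{lem:range} also handles the initial error, and so it recovers the optimality statements \cite[Theorems 4.8 and 4.10]{LS} under the same hypotheses. Up to constants depending on $T$ and $\nu$, the right sides of \eqref{eq:rom1} and \eqref{eq:rom2} are
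\[
B_{L^2}=A+\|\theta^1\|^2,\qquad B_{H_0^1}=A+D+\|\nabla\theta^1\|^2 .
\]
Below, $C$ and $C_0$ denote constants independent of the discretization parameters.

\begin{definition}[\cite{Koc,LS}]
Let $Y$ be $L^2$ or $H_0^1$, and let $\Pi_r^Y$ be the $Y$-orthogonal projection onto $X_r$. The bound $B_Y$ is \emph{optimal-I} if $B_Y\le C\sum_{i>r}\lambda_i\|\varphi_i\|_Y^2$. It is \emph{optimal-II} if $B_Y\le C\sum_{i>r}\lambda_i\|\varphi_i-\Pi_r^Y\varphi_i\|_Y^2$.
\end{definition}

The two notions agree when $X=Y$, because then $\Pi_r^Y\varphi_i=0$ for $i>r$.

\begin{corollary}\label{cor:opt}
Let $u_r^1=\Pi_r^Xu^1$.
\begin{enumerate}
\item For either POD space, $B_{H_0^1}$ is optimal-I.
\item If $X=L^2$ and $\|\varphi_i-R_r\varphi_i\|\le C_0$ for $r<i\le s$, then $B_{L^2}$ is optimal-I.
\item If $X=H_0^1$, then $B_{L^2}$ is optimal-I. It is optimal-II if, in addition, $\|\varphi_i\|\le C_0\|\varphi_i-\Pi_r^{L^2}\varphi_i\|$ for $r<i\le s$.
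\end{enumerate}
\end{corollary}

\begin{proof}
We have $\theta^1=(\Pi_r^X-R_r)Kg_1$ and $\|g_1\|_S=1$. Lemma~\ref{lem:range} with $p(x)=\|\Pi_r^Xx-R_rx\|_Y$ gives
\[
\|\theta^1\|_Y^2\le\sum_{i>r}\lambda_i\|R_r\varphi_i\|_Y^2 .
\]
Because $R_r$ is orthogonal in $H_0^1$, it follows that $D+\|\nabla\theta^1\|^2\le\sum_{i>r}\lambda_i\|\nabla\varphi_i\|^2$. The Poincar\'e inequality gives $A\le CD$, and the first claim follows.

If $X=L^2$ and $i>r$, then $\varphi_i$ is $L^2$-orthogonal to $R_r\varphi_i$, so $\|R_r\varphi_i\|\le\|\varphi_i-R_r\varphi_i\|$. Hence $B_{L^2}\le2A\le2C_0^2\sum_{i>r}\lambda_i$, which is the second claim.

If $X=H_0^1$, then $\theta^1=0$ and $B_{L^2}=\sum_{i>r}\lambda_i\|\varphi_i\|^2$, which gives both parts of the third claim.
\end{proof}

\section{Conclusions}

For POD with the first snapshot and the DQs, the pointwise projection error bounds follow directly from the singular value decomposition. The reason is that the snapshots are images of coefficient vectors whose norms are bounded independently of $\Delta t$. Step vectors give the projection bounds with the sharp constant, and geometric sequences give the ROM bounds for the heat equation.

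Theorem~\ref{thm:main} applies to arbitrary snapshot data. Our proof of Theorem~\ref{thm:ROM}, on the other hand, uses the linearity and symmetry of the heat equation, and like the results in \cite{LS} it concerns the trajectory from which the modes were computed. We have not addressed nonlinear equations or other time stepping schemes, and we have not removed the additional hypotheses in Corollary~\ref{cor:opt}.

\end{document}
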